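# Predicting Fill in Poset and Tensor Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask which blocks vanish when variables are eliminated from a least squares problem built on a Kronecker product of $d$ sparse matrices. Least squares on a partially ordered set (poset) is the case $d=2$, where Amice and Parrilo found cancellations that classical sparse elimination does not predict. For factors of full column rank, any $d$ and any eliminated set, we find all cancellations that hold at every block size. They occur exactly when the Möbius numbers of an explicit finite family of posets vanish. For fixed $d$, this can be decided in deterministic polynomial time. A prescribed block size admits further cancellations: we exhibit one, with six full-rank factors, that holds for scalars and fails for blocks. If full rank is weakened to uniqueness of the minimizer, then two factors on a four-level poset can encode any polynomial identity of matrices with integer coefficients. In that setting, predicting scalar fill is polynomially equivalent to Edmonds' problem, while vanishing at every uniform block size remains decidable in polynomial time.**

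## I. Introduction

When information in a network flows along a poset $\mathcal P$, optimal linear controller design leads to problems of the form

$$\min_{X\in\mathcal I(\mathcal P)}\|A-CXB\|_F^2, \tag{1}$$

with data in the incidence algebra $\mathcal I(\mathcal P)$ [1], [2]. The normal matrix of (1) is a principal submatrix of $C^TC\otimes BB^T$. Additional Kronecker factors appear when the poset is a product, such as space times time, and the data are separable. They also appear in tensor-product approximation [3]. The cost of a direct solution is governed by *fill*, the pattern of nonzero blocks met during elimination.

For a single sparse matrix, fill is well understood. Two variables of a generic positive definite system are coupled exactly when a path through eliminated variables joins them [4]. Least squares problems can have additional zeros [5], but these too can be found in polynomial time for any sparsity pattern of full column rank [6], [7].

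Amice and Parrilo [1] showed that the path rule overestimates the fill of (1). They identified a cancellation caused by one step of elimination, and tracked it through a particular family of orderings when $\mathcal P$ is a multitree. They note that their one-step result does not determine the graph of a general eliminated system. We study that question for arbitrary posets, orderings and numbers of factors, and prove the following.

- For full-rank factors, a block vanishes for all block sizes and all data if and only if finitely many Möbius numbers vanish (Theorem 1).
- For a fixed number of factors, this is decidable in deterministic polynomial time. So is vanishing at all uniform block sizes for factors of arbitrary shape, provided scalar elimination is well posed (Theorem 2).
- Any integer linear identity among corresponding Schur complement blocks of a positive definite Kronecker product is a single vanishing block of a product with more factors (Theorem 3). With six factors, the fill can depend on the block sizes (Corollary 1).
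- Assuming only that its minimizer is unique, problem (1) can encode any algebraic branching program (Theorem 4). Predicting its scalar fill is then equivalent to Edmonds' problem (Corollary 2).

The one-step cancellation of [1] is known in statistics as a Markov property of separable covariances [8]. Downward closed subsets of a tensor grid are known to admit fast algorithms [3], [9], and conditioning a separable array on whole slices is treated in [10]. Here the eliminated set is arbitrary. The work closest to Theorem 4 is [11], on linear independence of columns of a product of *dense* generic factors. Our reduction uses sparse factors and does not apply to that case.

Our series expansion is in the spirit of Cartier and Foata [12]. The test matrices and length bound adapt ideas from multitape automata [13], [14]. Theorem 2 is a reduction to an algorithm of Arvind, Chatterjee and Mukhopadhyay [16], which builds on [15].

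Section II collects background, Section III poses the two prediction problems, and Section IV contains the results and their proofs.

### A. Notation

Sets are calligraphic. We write $Y_{ij}$ for a block of $Y$ and $Y_{\mathcal S\mathcal T}$ for a block submatrix. Kronecker products are ordered so that their blocks are Kronecker products of blocks. A property is *generic* if it holds outside a proper algebraic subset of the data.

## II. Mathematical Preliminaries

### A. Posets

A block matrix $Y$ belongs to $\mathcal I(\mathcal P)$ if $Y_{ij}=0$ unless $j\sqsubseteq i$. When $j\sqsubseteq i$, we call $i$ a *descendant* of $j$ and $j$ an *ancestor* of $i$.

Let $\mathcal Q$ be a finite poset with least element $\hat0$ and greatest element $\hat1\ne\hat0$. By Hall's theorem [17, Prop. 3.8.5], its *Möbius number* is

$$\mu_{\mathcal Q}(\hat0,\hat1)=\sum_{r\ge1}(-1)^r\,\#\{\hat0=p_0<p_1<\dots<p_r=\hat1\}. \tag{2}$$

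### B. Elimination

Let $K$ be a block matrix, $\mathcal S$ a set of indices with $K_{\mathcal{SS}}$ invertible, and $a,b$ two indices. Put

$$T^{\mathcal S}_{ab}=K_{a\mathcal S}K_{\mathcal{SS}}^{-1}K_{\mathcal Sb},\qquad R^{\mathcal S}_{ab}=K_{ab}-T^{\mathcal S}_{ab}.$$

For $a,b\notin\mathcal S$, the block $R^{\mathcal S}_{ab}$ couples $a$ to $b$ once $\mathcal S$ has been eliminated. Our superscript records the eliminated variables, whereas that of [1] records the remaining ones. The bordered matrix $N=K_{\mathcal S\cup\{a\},\,\mathcal S\cup\{b\}}$ satisfies

$$\operatorname{rank}N=\operatorname{rank}K_{\mathcal{SS}}+\operatorname{rank}R^{\mathcal S}_{ab}. \tag{3}$$

### C. Polynomial Identities

*Edmonds' problem* [18] asks whether a square matrix of integer affine forms in commuting variables has identically zero determinant. It has a randomized polynomial-time algorithm, and a deterministic one would imply circuit lower bounds [19].

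A *branching program* is a directed multigraph on nodes $1,\dots,n$, with $n\ge2$, whose arcs go from smaller to larger nodes and carry labels in $\{-1,y_1,\dots,y_\kappa\}$. It computes the noncommutative polynomial obtained by summing, over paths from $1$ to $n$, the product of the labels with the last arc leftmost. Integer constants can be built by series and parallel composition, with size linear in their bit length. Determinants have branching programs constructible in polynomial time [20]. Hence Edmonds' problem reduces to deciding whether a branching program vanishes on scalars.

Now take $d$ groups of variables, where distinct variables commute exactly when they lie in different groups. A *tensor substitution of size $m$* replaces each variable of group $k$ by $I\otimes\dots\otimes M\otimes\dots\otimes I$, with its own $m\times m$ matrix $M$ in position $k$. For a matrix $L$ of polynomials over $\mathbb Q$ in these variables, let $\rho(L)$ be the supremum of $m^{-d}\operatorname{rank}L$ over all tensor substitutions.

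**Proposition 1** ([15], [16])**.** *The number $\rho(L)$ is the rank of $L$ over the skew field of multipartite rational functions. In particular, it is an integer, and the supremum is attained. For fixed $d$ and affine entries, it is computable in deterministic polynomial time.*

Entries given as lists of monomials can be made affine by Higman's linearization. This repeatedly replaces an entry $p+qr$ by $\left[\begin{smallmatrix}p&q\\-r&1\end{smallmatrix}\right]$, using a new row and column that are otherwise zero. Each step increases $\rho$ by one and preserves the commutative determinant.

## III. Problem Formulation

For $k=1,\dots,d$, let $C_k$ have block columns indexed by $\mathcal V_k$. Elements of $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_d$ are called *cells*. Given a set $\mathcal D\subseteq\mathcal V$ of free cells, consider

$$\min_{x:\ x_c=0\text{ for }c\notin\mathcal D}\ \|y-(C_1\otimes\dots\otimes C_d)x\|^2. \tag{P}$$

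Its normal matrix is $K_{\mathcal{DD}}$, where

$$K=H_1\otimes\dots\otimes H_d,\qquad H_k=C_k^TC_k.$$

Problem (1) is the case $C_1=C$, $C_2=B^T$ and $\mathcal D=\{(i,j):j\sqsubseteq i\}$. A product of $r$ posets with separable $B$ and $C$ gives $d=2r$.

Fix $\mathcal S\subseteq\mathcal D$ and distinct $a,b\in\mathcal D\setminus\mathcal S$, and write $R=R^{\mathcal S}_{ab}$. This block does not depend on the other cells of $\mathcal D$.

**Problem 1** (Full-rank factors)**.** *Let $\Gamma_k$ be a simple graph on $\mathcal V_k$. Call the data admissible if each $H_k$ is positive definite and $(H_k)_{ij}=0$ for distinct nonadjacent $i,j$. Decide whether $R=0$ for all block sizes and all admissible data.*

A block diagonal congruence of $H_k$ multiplies $R$ on both sides by invertible matrices. In Problem 1 we may therefore assume

$$H_k=I-U_k,\qquad (U_k)_{ii}=0. \tag{4}$$

The cancellation theorems of [1] are answers to instances of Problem 1, as the next lemma shows.

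**Lemma 1.** *Join two elements of $\mathcal P$ in $\Gamma_1$ if they have a common descendant, and in $\Gamma_2$ if they have a common ancestor. Then Problem 1 has a positive answer if and only if $R=0$ in (1) for all block sizes, all $C$ of full column rank and all $B$ of full row rank.*

*Proof:* Such $C$ and $B$ give admissible data. For the converse, $R$ is rational in $U_1,U_2$, so it suffices to realize (4) for all small $U_1,U_2$.

Suppose all blocks of $U=U_1$ have operator norm at most $\varepsilon<1/|\mathcal P|$. Then $H_1$ is the sum of a positive definite block diagonal matrix and one positive semidefinite term $\left[\begin{smallmatrix}\varepsilon I&-U_{ij}\\-U_{ji}&\varepsilon I\end{smallmatrix}\right]$ for each edge $ij$. Place a square root of each edge term in the block row of a common descendant of $i$ and $j$. Place a square root of the $i$th diagonal term in block row $i$. This gives $C\in\mathcal I(\mathcal P)$ with $C^TC=H_1$. The construction of $B$ is dual. $\square$

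Problem (P) can have a unique minimizer even when no factor has full column rank. In (1), this allows redundant sensors and actuators. Our second problem covers such factors.

**Problem 2** (Factors of arbitrary shape)**.** *Let $Z_1,\dots,Z_d$ be zero-one matrices. At block size $m$, form $C_k$ by replacing the ones of $Z_k$ with independent generic $m\times m$ blocks and the zeros with zero blocks. Assume that $K_{\mathcal{SS}}$ is generically invertible for $m=1$. Decide whether $R$ vanishes identically*

*(a) for every $m$, or*

*(b) for $m=1$.*

Taking blocks proportional to the identity shows that $K_{\mathcal{SS}}$ is then generically invertible for every $m$.

## IV. Main Results

Section IV-A solves Problem 1, and Section IV-B gives algorithms for Problems 1 and 2(a). Section IV-C examines the cancellations available with many full-rank factors. Section IV-D determines the complexity of Problem 2(b).

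### A. The Möbius Criterion

A *multiwalk* from $a$ to $b$ is a tuple $w=(w_1,\dots,w_d)$, where $w_k=(w_k(0),\dots,w_k(\ell_k))$ is a walk in $\Gamma_k$ from $a_k$ to $b_k$. We allow $\ell_k=0$. The length of $w$ is $|w|=\sum_k\ell_k$.

**Definition 1.** *The poset of remaining cells along $w$ is*

$$\mathcal Q_w=\Big\{p\in\prod_k\{0,\dots,\ell_k\}:\ (w_1(p_1),\dots,w_d(p_d))\notin\mathcal S\Big\},$$

*ordered coordinatewise. We write $\mu(w)$ for its Möbius number.*

The least and greatest grid points belong to $\mathcal Q_w$, since they map to $a$ and $b$.

A *fill path* is a sequence of cells $a=x_0,x_1,\dots,x_r=b$ with $x_1,\dots,x_{r-1}\in\mathcal S$, in which consecutive cells are distinct and are equal or adjacent in every coordinate. Cells may be revisited. Its *shadow* is the multiwalk obtained by deleting consecutive repetitions in each coordinate.

**Theorem 1.** *In Problem 1, let $\nu=d(|\mathcal S|+1)$. The following are equivalent, with $w$ ranging over multiwalks from $a$ to $b$.*

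1. *$R=0$ for all block sizes and all admissible data.*
2. *$\mu(w)=0$ for every $w$.*
3. *$\mu(w)=0$ for every $w$ with $|w|\le\nu$.*
4. *For every $w$, equally many fill paths with shadow $w$ have an odd and an even number of steps.*

*If these fail, then $R\ne0$ for generic admissible data whenever all block sizes exceed $\nu$.*

When $d=1$, a path is determined by its shadow, and condition 4 is the path rule of [4]. When $\mathcal S=\{(i,j)\}$, $a=(q,j)$ and $b=(i,p)$, the only possible fill paths are $a,b$ and $a,(i,j),b$. They occur together, with the same shadow and opposite parities. This recovers [1, Theorem 2].

For a Gaussian array with covariance $K$, the block $R$ is the conditional covariance of cells $a$ and $b$ given $\mathcal S$. Theorem 1 thus also lists the conditional independences of such arrays that hold at all block sizes.

*Proof:* Assume (4). For a walk $v$ in $\Gamma_k$, let $U_v$ be the ordered product of the blocks of $U_k$ along $v$, with $U_v=I$ for length zero. Put $U_w=U_{w_1}\otimes\dots\otimes U_{w_d}$.

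*Step 1: Two expansions.* For sufficiently small $U_k$, symmetric or not, we claim that

$$R=\sum_{w:\,a\to b}\mu(w)\,U_w. \tag{5}$$

Let $\mathcal T=\mathcal V\setminus\mathcal S$. By block inversion, $R$ is the $(a,b)$ block of $((K^{-1})_{\mathcal{TT}})^{-1}$. Expanding each $(I-U_k)^{-1}$ gives $(K^{-1})_{xy}=\sum_{w:x\to y}U_w$. Hence $(K^{-1})_{\mathcal{TT}}=I+W$, where $W$ collects the multiwalks of positive length.

A term of $(W^r)_{ab}$ is a multiwalk $w$ cut into $r$ pieces of positive length, with every cut at a cell of $\mathcal T$. These cuttings are exactly the chains $\hat0=p_0<\dots<p_r=\hat1$ in $\mathcal Q_w$. All series converge absolutely for small $U_k$, so (5) follows from $(I+W)^{-1}=\sum_r(-W)^r$ and (2).

Expanding $K_{\mathcal{SS}}^{-1}$ about the identity instead gives

$$R=\sum_{\text{fill paths}}(-1)^{r-1}K_{x_0x_1}\cdots K_{x_{r-1}x_r}=\sum_w(-1)^{|w|}\big(o(w)-e(w)\big)U_w, \tag{6}$$

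where $o(w)$ and $e(w)$ count the odd and even fill paths with shadow $w$.

*Step 2: Isolating a coefficient.* Fix $w$, and give all blocks of factor $k$ size at least $\ell_k+1$. Let $(i,p)$ denote coordinate $p$ of block $i$, counting from zero. Take $U_k$ to be $t$ times the adjacency matrix of the path

$$(w_k(0),0),\ (w_k(1),1),\ \dots,\ (w_k(\ell_k),\ell_k).$$

These data are admissible for small $t$.

For a walk $v$ from $a_k$ to $b_k$, consider the $(0,\ell_k)$ entry of $U_v$. It is zero if $v$ is shorter than $\ell_k$. If $v$ has length $\ell_k$, it is $t^{\ell_k}$ when $v=w_k$ and zero otherwise. So in the entry of $R$ with row $(0,\dots,0)$ and column $(\ell_1,\dots,\ell_d)$, only $w$ contributes to the coefficient of $t^{|w|}$. By (5) and (6), that coefficient is

$$\mu(w)=(-1)^{|w|}\big(o(w)-e(w)\big).$$

This proves $1\Rightarrow2$ and $2\Leftrightarrow4$. Since $R$ is rational in the data, (5) gives $2\Rightarrow1$.

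*Step 3: Bounding the length.* Clearly $2\Rightarrow3$. Regard the allowed blocks of $U_k$ as the variables of group $k$, with separate variables for the two orientations of an edge. The bordered matrix $N$ then has order $|\mathcal S|+1$ and entries of degree at most $d$.

Suppose condition 2 fails. Step 2, with a common block size, gives a tensor substitution with $K_{\mathcal{SS}}$ invertible and $R\ne0$. By (3), $\rho(N)>|\mathcal S|$. Proposition 1 then gives $\rho(N)=|\mathcal S|+1$.

Now suppose $\rho(N)=|\mathcal S|+1$. Choose a substitution, of size $m$, that makes $N$ invertible, and multiply every substituted matrix by $t$. Then $\det N(t)$ is a nonzero polynomial of degree at most $\nu m^d$. Near zero,

$$\det N(t)=\pm\det K_{\mathcal{SS}}(t)\,\det R(t).$$

If condition 3 held, (5) would give $R(t)=O(t^{\nu+1})$. The polynomial would then vanish to order at least $(\nu+1)m^d$, which is impossible. So condition 3 fails, and $3\Rightarrow2$ follows.

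Finally, Step 2 applied to a multiwalk with $|w|\le\nu$ and $\mu(w)\ne0$ proves the genericity statement. $\square$

### B. Deciding the Criterion in Polynomial Time

Condition 3 may involve exponentially many multiwalks, but they need not be enumerated.

**Theorem 2.** *For each fixed $d$, Problems 1 and 2(a) can be solved in deterministic polynomial time.*

In particular, for any poset and any elimination order, one can compute in polynomial time all blocks that vanish for every full-rank choice of $B$ and $C$ in (1).

*Proof:* Step 3 above shows that Problem 1 has a negative answer exactly when $\rho(N)=|\mathcal S|+1$. Proposition 1 decides this.

For Problem 2(a), introduce two variables $c,c'$ of group $k$ for each allowed block of $C_k$. They stand for the block and its transpose. Then $N$ is again a polynomial matrix, with polynomially many monomials. We show that $R\not\equiv0$ for some $m$ if and only if $\rho(N)=|\mathcal S|+1$.

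If $R\not\equiv0$, substitute generic blocks and their transposes. By (3), $\rho(N)>|\mathcal S|$, and integrality gives the claim.

Conversely, suppose a substitution $(c,c')\mapsto(X_c,Y_c)$ of size $m$ makes $N$ invertible. We must convert it into one in which $c'$ is the transpose of $c$. To *mirror* a group is to use $(Y_c^T,X_c^T)$ for all its pairs instead. Mirroring is a linear bijection of the space of substitutions, and $K_{\mathcal{SS}}$ is invertible for some substitution of size $m$. After a perturbation, we may therefore assume that $K_{\mathcal{SS}}$ is invertible for all $2^d$ choices of mirrored groups.

Choose a complex matrix $Q$ with $Q^TQ=\left[\begin{smallmatrix}0&I_m\\I_m&0\end{smallmatrix}\right]$. Then

$$\Big(Q\begin{bmatrix}X_c&0\\0&Y_c^T\end{bmatrix}Q^{-1}\Big)^T=Q\begin{bmatrix}Y_c&0\\0&X_c^T\end{bmatrix}Q^{-1}.$$

Use the matrices inside the parentheses as the blocks of the $C_k$. One fixed similarity turns every block of $K$ into the direct sum of its $2^d$ mirrored evaluations. So $K_{\mathcal{SS}}$ is invertible, and $R$ splits in the same way. Its unmirrored summand is invertible by (3). Thus, at block size $2m$, the rational function $R$ is nonzero at a complex point, and hence at generic real points. $\square$

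### C. Cancellations with Many Factors

We use an orthogonal decomposition familiar from sparse grids [21]. Take $n$ factors, each a matrix $F^k$ of full column rank having block columns $F^k_0$ and $F^k_1$. Let $\pi_k^0$ be the orthogonal projector onto the range of $F^k_0$. Let $\pi^1_k$ project onto the orthogonal complement of that range in the range of $[F^k_0\ F^k_1]$.

Identify subsets $\tau\subseteq\{1,\dots,n\}$ with their indicator vectors, and put $F_\tau=\bigotimes_kF^k_{\tau_k}$ and $\pi^\tau=\bigotimes_k\pi_k^{\tau_k}$. If $\Sigma$ is closed under taking subsets, then

$$\sum_{\tau\in\Sigma}\operatorname{range}F_\tau=\bigoplus_{\tau\in\Sigma}\operatorname{range}\pi^\tau, \tag{7}$$

and the sum on the right is orthogonal. Indeed, the range of $F_\tau$ lies in $\bigoplus_{\sigma\subseteq\tau}\operatorname{range}\pi^\sigma$, and the two sides of (7) have the same dimension.

**Example 1.** Let every $\Gamma_k$ be the edge $\{0,1\}$, so that cells are subsets of $\{1,\dots,d\}$. Take $a=\emptyset$ and $b=\{1,\dots,d\}$. Let $\Sigma$ be a simplicial complex containing $a$ but not $b$, and eliminate $\mathcal S=\Sigma\setminus\{a\}$.

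With $F^k=C_k$ and $A_k=(H_k)_{00}^{-1}(H_k)_{01}$, we have $\pi_k^0F_1^k=F_0^kA_k$ and $\pi_k^1F_1^k=F_1^k-F_0^kA_k$. The projection of $F_b$ onto the space (7) is $\sum_{\tau\in\Sigma}\pi^\tau F_b$. Its coefficient on $F_a$ equals $(R^{\mathcal S}_{aa})^{-1}R^{\mathcal S}_{ab}$ by the normal equations. Expanding the products therefore gives

$$R^{\mathcal S}_{ab}=\Big(\sum_{\tau\in\Sigma}(-1)^{|\tau|}\Big)\,R^{\mathcal S}_{aa}\,(A_1\otimes\dots\otimes A_d).$$

The block vanishes identically exactly when $\Sigma$ has reduced Euler characteristic zero. For $d=4$, a hollow triangle together with an isolated vertex gives such a zero: the extra component cancels the cycle.

The same mechanism can add and subtract the effects of unrelated eliminations.

**Theorem 3.** *Take graphs and cells $a,b$ as in Problem 1, and arbitrary sets $\mathcal S_1,\dots,\mathcal S_p,\mathcal S'_1,\dots,\mathcal S'_p\subseteq\mathcal V$ with $p\ge1$. Adjoin $2p+2$ factors, each with a three-vertex path as its graph. There are a set $\hat{\mathcal S}$ and cells $\hat a,\hat b\notin\hat{\mathcal S}$ of the enlarged product such that, for all block sizes and admissible data,*

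$$R^{\hat{\mathcal S}}_{\hat a\hat b}=\sum_{i=1}^p\big(T^{\mathcal S_i}_{ab}-T^{\mathcal S'_i}_{ab}\big)\otimes\Theta .$$

*Here $\Theta$ depends only on the new factors and is generically nonzero.*

Since $T^\emptyset_{ab}=0$ and $T^{\mathcal V}_{ab}=K_{ab}$, every integer combination of the blocks $R^{\mathcal S}_{ab}$ has this form.

*Proof:* Give each new factor vertices $*,0,1$ and edges $\{*,0\}$ and $\{0,1\}$. Write its matrix as $H'=F^TF$. Since $H'_{*1}=0$ and $(\pi^0+\pi^1)F_1=F_1$,

$$F_*^T\pi^0F_1=\theta,\qquad F_*^T\pi^1F_1=-\theta,\qquad \theta:=H'_{*0}(H'_{00})^{-1}H'_{01}. \tag{8}$$

Let $\Theta$ be the Kronecker product of these matrices $\theta$.

Index the new factors by a disjoint union $\{o\}\cup\mathcal G\cup\mathcal H$ with $|\mathcal G|=p$ and $|\mathcal H|=p+1$. Let

$$\Sigma=\{\tau\subseteq\{o\}\cup\mathcal H:\ |\tau\cap\mathcal H|\le1\}.$$

To each subset $\tau$ of the new factors, assign a set $\mathcal S_\tau\subseteq\mathcal V$ as follows.

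- Members of $\Sigma$ receive $\mathcal V$.
- The singletons in $\mathcal G$ receive $\mathcal S_1,\dots,\mathcal S_p$.
- Some $p$ distinct pairs in $\mathcal H$ receive $\mathcal S'_1,\dots,\mathcal S'_p$.
- All other subsets receive $\emptyset$.

Put $\hat{\mathcal S}=\{(x,\tau):x\in\mathcal S_\tau\}$, $\hat a=(a,*,\dots,*)$ and $\hat b=(b,1,\dots,1)$. Neither cell lies in $\hat{\mathcal S}$.

If $\mathcal S_\tau\ne\emptyset$, then all proper subsets of $\tau$ belong to $\Sigma$. So $\{\tau:x\in\mathcal S_\tau\}$ is closed under subsets for every $x$. Let $P_{\mathcal S}$ denote the orthogonal projector onto the design columns indexed by $\mathcal S$. Applying (7) for each $x$ and collecting terms by $\tau$ gives

$$P_{\hat{\mathcal S}}=\sum_\tau P_{\mathcal S_\tau}\otimes\pi^\tau .$$

The $(\hat a,\hat b)$ block of the enlarged product is zero. Hence, by (8),

$$R^{\hat{\mathcal S}}_{\hat a\hat b}=-\sum_\tau(-1)^{|\tau|}\,T^{\mathcal S_\tau}_{ab}\otimes\Theta .$$

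The terms with $\tau\in\Sigma$ cancel in pairs, by adding or removing $o$. The singletons and pairs give the stated sum. $\square$

**Corollary 1.** *There is an instance of Problem 1 with six factors in which $R=0$ for all admissible scalar data, but $R\neq0$ generically once one specified block has size two.*

*Proof:* Let $\Gamma_1$ be the edge $\{0,1\}$ and $\Gamma_2$ the triangle on $\{0,1,2\}$. Apply Theorem 3 with $p=1$ and

$$a=(0,2),\quad b=(1,2),\quad \mathcal S_1=\{(0,0),(1,1)\},\quad\mathcal S_1'=\{(1,0),(0,1)\}.$$

Take all blocks scalar except possibly block $2$ of $H_2$. Normalize as in (4), and write $h=(H_1)_{01}$, $g=(H_2)_{01}$, $u=(H_2)_{20}$ and $v=(H_2)_{21}$. Then

$$T^{\mathcal S_1}_{ab}=\begin{bmatrix}u&hv\end{bmatrix}\begin{bmatrix}1&hg\\hg&1\end{bmatrix}^{-1}\begin{bmatrix}hu^T\\v^T\end{bmatrix},$$

and $T^{\mathcal S'_1}_{ab}$ is obtained by exchanging $u$ and $v$. Therefore

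$$T^{\mathcal S_1}_{ab}-T^{\mathcal S'_1}_{ab}=\frac{hg(1-h^2)}{1-h^2g^2}\,(vu^T-uv^T).$$

This vanishes for scalars $u,v$ and is generically nonzero for $u,v\in\mathbb R^2$. $\square$

Thus the last assertion of Theorem 1 does not hold without a condition on the block sizes.

### D. Polynomial Identities in Poset Least Squares

We return to (1), now requiring only that its minimizer be unique. Blocks may be empty, so that a node can carry, for example, an actuator and no sensor.

**Theorem 4.** *From a branching program computing $f$, one can construct in polynomial time a poset with four levels, a choice of its nonempty blocks, and two variables $a,b$ of (1) with the following properties. For every $m$, when all nonempty blocks are $m\times m$:*

1. *Problem (1) has a unique minimizer whenever the allowed blocks of $B$ and $C$ are invertible.*
2. *After all other variables are eliminated, the block coupling $a$ and $b$ vanishes identically if and only if $f$ vanishes on all $m\times m$ matrices.*

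The entries of $B$ and $C$ are independent, so the repeated variables of $f$ must come from the Kronecker structure. The construction applies the same row of $C$ in many columns of $X$, and arranges for the coefficients used to route values to cancel.

*Proof:* Give an arc index $0$ if its label is $-1$, and index $\ell$ if its label is $y_\ell$. Add a loop of index $0$ at each node $p\ge2$. Call the arcs and loops *terms*, and let $\eta$ be their number.

*Step 1: The equations.* The block rows of $X$ are $\alpha$, $\beta$, a row $r_e$ for each term $e$, and a row $r_p$ for each node $p\ge2$. Its block columns are the nodes and the terms.

We name the block rows of $C$ by their supports. They are all singletons, all pairs $\{\alpha,r_e\}$ and $\{\beta,r_p\}$, and $\kappa+1$ rows $\{\alpha,\beta\}_\ell$ for $0\le\ell\le\kappa$. The block columns of $B$ are all singletons $\{j\}$ and one column $*$ of full support.

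Each row $s$ of $C$ and column $t$ of $B$ give an equation $(CXB)_{st}=0$. For a term $e$ from $q$ to $p$ with index $\ell$, declare the following five pairs *active*.

| Pair $(s,t)$ | Free cells in its equation |
|---|---|
| $(\{\alpha,r_e\},\{q\})$ | $(\alpha,q),\ (r_e,q)$ |
| $(\{r_e\},*)$ | $(r_e,q),\ (r_e,e)$ |
| $(\{\alpha,r_e\},\{e\})$ | $(r_e,e),\ (\alpha,e)$ |
| $(\{\alpha,\beta\}_\ell,\{e\})$ | $(\alpha,e),\ (\beta,e)$ |
| $(\{\beta,r_p\},\{e\})$ | $(\beta,e),\ (r_p,e)$ |

Also activate $(\{r_p\},*)$ for each $p\ge2$, and the pair $\omega=(\{\alpha\},\{1\})$. The free cells are those in the table, together with $(\alpha,q)$ for every node $q$. There are $n+5\eta$ free cells and equally many active pairs.

To absorb the inactive equations, add a row $\hat s$ of $X$ for each $s$, used by $C$ only in row $s$. Likewise add a column $\hat t$ for each $t$, used by $B$ only in column $t$. Make $(\hat s,\hat t)$ free exactly when $(s,t)$ is inactive, and free no other new cell. Each such slack variable occurs in its own equation and no other. The linear map $M:X\mapsto CXB$ on the free cells is now square.

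*Step 2: The poset.* Take as levels the columns $t$ of $B$, the columns $j$ of $X$, the rows $i$ of $X$, and the rows $s$ of $C$. Set $t\sqsubset j$ if $B_{jt}$ is allowed, $j\sqsubset i$ if $(i,j)$ is free, and $i\sqsubset s$ if $C_{si}$ is allowed. Transitive closure adds no relation between consecutive levels. With all other blocks empty, $\mathcal I(\mathcal P)$ imposes exactly the chosen patterns on $B$, $X$ and $C$.

*Step 3: Solving the equations.* Assume that all allowed blocks of $B$ and $C$ are invertible, and that $X$ satisfies every equation except possibly $\omega$. On the original cells put $Y_{ij}=X_{ij}B_{j*}$ and $z_q=Y_{\alpha q}$.

Fix a term $e$ as above, and let $\lambda,\lambda'$ be the blocks of $C$ in row $\{\alpha,r_e\}$ and columns $\alpha,r_e$. After cancelling invertible factors, its first three equations read

$$\lambda z_q+\lambda'Y_{r_eq}=0,\qquad Y_{r_eq}+Y_{r_ee}=0,\qquad \lambda Y_{\alpha e}+\lambda'Y_{r_ee}=0.$$

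Hence $Y_{\alpha e}=-z_q$. Let $\xi_\ell,\xi'_\ell$ be the blocks in row $\{\alpha,\beta\}_\ell$ and columns $\alpha,\beta$, and put $x_\ell=(\xi'_\ell)^{-1}\xi_\ell$. The fourth equation gives $Y_{\beta e}=x_\ell z_q$. The fifth gives $Y_{r_pe}=\gamma_px_\ell z_q$, where $\gamma_p$ is invertible and depends only on $p$.

The equation $(\{r_p\},*)$ sums these values over the terms ending at $p$. Separating the loop from the arcs gives

$$x_0z_p+\sum_{\text{arcs }e:\,q\to p}x_{\ell(e)}z_q=0.$$

Set $y_\ell=-x_0^{-1}x_\ell$, so that $y_0=-I$. Then $z_p=\sum_e y_{\ell(e)}z_q$, which is the recursion of the branching program. Thus

$$z_n=f(y_1,\dots,y_\kappa)\,z_1. \tag{9}$$

If equation $\omega$ also holds, then $z_1=0$. All $z_q$, all other original variables and all slack variables then vanish in turn. So $M$ is invertible, which proves the first assertion.

*Step 4: The remaining block.* Take $a=(\alpha,n)$ and $b=(\alpha,1)$. The Schur complement of $M^TM$ on $\{a,b\}$ is the inverse of the corresponding submatrix of $M^{-1}M^{-T}$. Hence $R=0$ if and only if $(M^{-1}M^{-T})_{ab}=0$.

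Equation $\omega$ involves only the variable $b$. So block row $b$ of $M^{-1}$ has a single nonzero block, which lies in column $\omega$ and is invertible. Therefore $R=0$ if and only if $(M^{-1})_{a\omega}=0$.

Block column $\omega$ of $M^{-1}$ parametrizes the solutions considered in Step 3, with $z_1$ arbitrary. By (9), $R=0$ if and only if $f(y_1,\dots,y_\kappa)=0$. As $C$ varies, $(y_1,\dots,y_\kappa)$ ranges over all tuples of invertible matrices, which are dense. $\square$

**Remark 1.** The variables in this construction correspond to two-element intervals, which are pairwise incomparable under inclusion. Every ordering of them therefore arises from a linear extension of the poset of intervals, so Theorem 4 applies to the orderings used in [1]. The matrices $B$ and $C$ do not satisfy the rank assumption of [1].

**Corollary 2.** *For every fixed $d\ge2$, Problem 2(b) is polynomial-time equivalent to Edmonds' problem. Hardness holds already for instances of (1) on four-level posets with generically unique minimizers. Moreover, for every $m_0\ge1$ there is such an instance in which $R\equiv0$ exactly at the block sizes $m\le m_0$.*

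*Proof:* Theorem 4 with $m=1$ and Section II-C give hardness. For $d>2$, append $1\times1$ factors. Conversely, at $m=1$, (3) shows that $R\equiv0$ if and only if $\det N\equiv0$. Linearizing $N$ turns this into an instance of Edmonds' problem.

For the last assertion, take

$$f=\sum_{\sigma}\operatorname{sgn}(\sigma)\,y_{\sigma(1)}\cdots y_{\sigma(2m_0)},$$

summed over all permutations. This polynomial vanishes on $m\times m$ matrices exactly when $m\le m_0$ [22]. $\square$

## V. Conclusion

With full-rank Kronecker factors, the classical test for the existence of a fill path is replaced by a signed count of paths, which is a Möbius number. This describes all cancellations valid at every block size, for any poset, ordering and number of factors. For a fixed number of factors they can be found in polynomial time.

Cancellations at one prescribed size behave differently. For sparse factors of arbitrary shape, scalar fill prediction passes from polynomial time with one factor to Edmonds' problem with two. A deterministic polynomial-time rule for the exact scalar fill of every well-posed poset least squares problem would therefore derandomize symbolic determinant testing.

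Our hardness proof needs rank-deficient factors, and we do not determine the deterministic complexity of the full-rank problem at prescribed block sizes. We also do not know whether six factors are necessary in Corollary 1, or whether the block size bound in Theorem 1 can be replaced by a constant.
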